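\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\title{Layer Growth in Linear Neural Nets from One Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep linear nets learn in phases, with a long plateau followed by rapid growth of the weights. Basu, Mukherjee and Vasudevan quantified this with a logistic upper bound on the growth of the layer norms and a lower bound on the time needed to reach a given strength. We give a short proof of their theorem. The inner product of a layer with its own velocity shows both that the layers stay close in norm and that they obey a power-law growth bound. The two estimates of the theorem are weakenings of this power law. The proof uses no singular value decomposition, no assumption on the initialisation and no limit in the depth. It also applies to ReLU nets trained with squared loss.
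\end{abstract}

\section{Introduction}\label{sec:intro}

How quickly can the layers of a deep network grow during training? Linear neural nets (LNNs) are a natural place to ask. They compute only linear maps, but their training is nonlinear and shows the plateaus and sharp transitions seen in general nets.

Saxe et al.~\cite{saxe} solved the dynamics for initialisations under which the singular modes decouple. Basu, Mukherjee and Vasudevan~\cite{basu} went beyond the decoupled case. Their main result, Theorem~3 of~\cite{basu}, bounds the growth rate of a combined layer strength $U$ and, for very deep nets, the time needed to reach a given value of $U$.

Their argument has two parts. The first controls the gaps between layer norms through a matrix conservation law, singular value decompositions and equivalence of norms. The second bounds the norm of the whole velocity of a layer. This brings in the norm of the residual, which is estimated with two constants attached to the trajectory, under the assumption that the weights start small and grow gradually. The first part can be shortened by taking a trace of the conservation law~\cite{arora,ji,bah}. We know of no other proof of the theorem.

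We estimate only the \emph{radial} part of the velocity. In that direction the output of the network contributes a negative square, which can be discarded, so the residual never has to be estimated. The radial identity is also the same for every layer, so it replaces the first part as well. What remains is one chain of inequalities and one integral.

The tools are not new. The radial identity is Euler's identity for homogeneous functions, and the balance of layer norms that it implies is due to Arora et al.~\cite{arora} and Du et al.~\cite{du}. Euler's identity and power-law growth estimates are standard in the study of homogeneous nets~\cite{lyu,kumar,bantzis}. Golikov~\cite{golikov} bounds layer norms by scalar comparison equations, and Rawal and DeWeese~\cite{rawal} use layerwise radial derivatives in their analysis of escape times. Our contribution is the observation that an estimate of this elementary kind contains the whole theorem of~\cite{basu}, including its logistic term.

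Section~\ref{sec:lnn} gives the proof, and section~\ref{sec:relu} carries it over to ReLU nets. Section~\ref{sec:ex} tests the bounds on explicit trajectories, and section~\ref{sec:concl} concludes.

\section{Linear Neural Networks}\label{sec:lnn}

We first recall the setting of~\cite{basu}. An LNN of depth $L\ge2$ maps $x\in\mathbb{R}^d$ to $Px$, where $P=W_L\cdots W_1$ and the layer widths are arbitrary. For whitened inputs, the squared loss equals $\frac12|\Sigma_{yx}-P|_F^2$ up to an additive constant, where $\Sigma_{yx}$ is the input-output covariance. Its gradient flow, with time constant $\tau>0$, is
\begin{equation}\label{eq:flow}
\tau\dot W_j=(W_L\cdots W_{j+1})^T\,(\Sigma_{yx}-P)\,(W_{j-1}\cdots W_1)^T .
\end{equation}
Training starts at $t=0$. We write
\[
\langle A,B\rangle=\operatorname{tr}(A^TB),\qquad w_j=|W_j|_F,\qquad s=|\Sigma_{yx}|_F .
\]

\begin{lemma}\label{lem:radial}
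For every layer $j$,
\begin{equation}\label{eq:radial}
\frac{\tau}{2}\frac{d}{dt}w_j^2=\langle\Sigma_{yx},P\rangle-|P|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take the inner product of (\ref{eq:flow}) with $W_j$ and use $\langle W_j,A^TEB^T\rangle=\langle AW_jB,E\rangle$.
\end{proof}

The right side of (\ref{eq:radial}) is at most $s^2/4$, so $w_j^2$ grows at most linearly and the flow exists for all $t\ge0$. It also does not depend on $j$, so $w_j^2-w_k^2$ is constant. Since $(w_j-w_k)^2\le|w_j^2-w_k^2|$, the gaps between layer norms never exceed
\[
\triangle_*=\max_{j,k}\,|w_j(0)^2-w_k(0)^2|^{1/2}.
\]
Let $\triangle$ be any constant that bounds these gaps during training, such as $\triangle_*$ or the largest gap itself. Following~\cite{basu}, fix a layer $l$ and define the combined strength
\begin{equation}\label{eq:U}
U=(w_l+\triangle)^L .
\end{equation}
Put $U_0=U(0)$, and let $t_V$ be the first time at which $U=V$ (infinite if there is none). We take $s>0$ and $U_0>0$, as the time bound is otherwise undefined. The function $U$ is locally Lipschitz, and smooth where $W_l\ne0$. Bounds on $\dot U$ are meant at all $t>0$ where it exists.

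\begin{theorem}\label{thm:main}
For every depth $L\ge2$ and every initialisation,
\begin{equation}\label{eq:power}
\tau\dot U\le L\,s\,U^{2(1-\frac1L)} .
\end{equation}
Consequently, for any $\kappa_1>0$ and $0\le\kappa_2\le1$, and with $M=(2\kappa_1+1)s$, the following hold.
\begin{enumerate}
\item[(a)] Whenever $\kappa_2U\le2\kappa_1s$,
\begin{equation}\label{eq:growth}
\tau\dot U\le L\,U^{2(1-\frac1L)}\big[(2\kappa_1+1)|\Sigma_{yx}|_F-\kappa_2U\big].
\end{equation}
\item[(b)] For every level $V$ with $U_0<V\le2\kappa_1s$,
\begin{equation}\label{eq:time}
t_V\ge U_0^{2/L}\,\frac{\tau}{L}\Big[\frac1{M^2}\log\frac{V(M-U_0)}{U_0(M-V)}-\frac1{MV}+\frac1{MU_0}\Big].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $u=w_l+\triangle$, so that $w_j\le u$ for all $j$. Discard the negative square in (\ref{eq:radial}). By Cauchy--Schwarz and submultiplicativity of the Frobenius norm,
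\[
\tau w_l\dot w_l\;\le\;s\,|P|_F\;\le\;s\,w_1\cdots w_L\;\le\;s\,w_l\,u^{L-1}.
\]
Hence $\tau\dot u\le su^{L-1}$. (A zero of $w_l$ is a minimum, so there $\dot u=0$ if it exists.) Multiplying by $Lu^{L-1}$ gives (\ref{eq:power}).

In (a), the bracket is at least $s$, so (\ref{eq:growth}) follows from (\ref{eq:power}).

In (b), we may assume $t_V<\infty$. Separate variables in (\ref{eq:power}) and integrate up to $t_V$ from the last earlier time at which $U=U_0$. For $v\in[U_0,V]$ we have $s\le M-v$ and $v^{2/L}\ge U_0^{2/L}$, so
\[
t_V\;\ge\;\frac{\tau}{L}\int_{U_0}^{V}\frac{v^{2/L}\,dv}{s\,v^2}
\;\ge\;U_0^{2/L}\,\frac{\tau}{L}\int_{U_0}^{V}\frac{dv}{v^2(M-v)} .
\]
The last integrand has primitive $\frac1{M^2}\log\frac{v}{M-v}-\frac1{Mv}$, which gives (\ref{eq:time}).
\end{proof}

The theorem of~\cite{basu} is now a matter of naming the constants.

\begin{corollary}[Theorem 3 of \cite{basu}]\label{cor:basu}
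Train an LNN of any depth $L\ge2$, from any initialisation, over an interval $[0,T]$. There are constants $\kappa_1>0$ and $0<\kappa_2\le1$ such that (\ref{eq:growth}) holds throughout training, and every level $V>U_0$ that is reached satisfies
\begin{equation}\label{eq:time-basu}
t_V\ge\frac{\kappa_2\tau}{L}\Big[\frac1{M^2}\log\frac{V(M-U_0)}{U_0(M-V)}-\frac1{MV}+\frac1{MU_0}\Big],
\qquad M=(2\kappa_1+1)|\Sigma_{yx}|_F .
\end{equation}
\end{corollary}

\begin{proof}
Take $\kappa_1=\sup_{[0,T]}U/(2s)$ and $\kappa_2=\min\{1,U_0^{2/L}\}$ in theorem~\ref{thm:main}.
\end{proof}

This completes the proof. The rest of this section compares the result with the original statement.

\paragraph{Depth.}
In~\cite{basu}, (\ref{eq:time-basu}) is asserted only as $L\to\infty$. Here it holds at every depth, and nothing is lost in the limit. For fixed $U_0$ and $V$, part (b) applies with any fixed $\kappa_1\ge V/(2s)$, and its prefactor $U_0^{2/L}$ tends to $1$, the largest value allowed for $\kappa_2$.

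\paragraph{The original constants.}
The proof in~\cite{basu} uses constants with $\kappa_2U\le|P|_F\le\kappa_1s$ during training. (The second condition is printed there as $s\ge\kappa_1|P|_F$. The form given here is the one that yields its estimate of the residual.) Such constants satisfy the condition in (a), so (\ref{eq:growth}) holds with them too, over finite or infinite training. Their bracket is in fact at least $(\kappa_1+1)s$. Thus (\ref{eq:power}) is stronger than the original growth bound, and implies every time bound obtained by integrating it.

\paragraph{The gap.}
In~\cite{basu} the largest gap between layer norms is assumed to be constant in time, a case covered by our definition of $\triangle$. In general it is the differences of the \emph{squared} norms that are constant. Corollary~\ref{cor:basu} remains true if $U$ is nevertheless defined with the initial largest gap $\triangle_0$. If $\triangle_0=0$, then $\triangle_*=0$ and nothing changes. Otherwise $w_j\le(\triangle_*/\triangle_0)(w_l+\triangle_0)$, so (\ref{eq:power}) holds with $s'=(\triangle_*/\triangle_0)^{L-1}s$ in place of $s$. The same proof then applies with $\kappa_1$ chosen so that $M\ge s'+\sup U$.

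\paragraph{Unlimited training.}
The original statement allows $\kappa_2=0$, so for $T=\infty$ it already follows from (\ref{eq:power}). Our stronger form, with $\kappa_2>0$, extends to $T=\infty$ because $U$ is bounded. Boundedness is known: see~\cite[Theorem~5]{bah}, or the compactness argument in~\cite{mamun}. We include a direct proof, which also gives an admissible $\kappa_1$ in terms of the initial weights and the data. It follows a vector through the layers, much as in~\cite{rawal,mamun}, using the Cauchy--Schwarz step familiar from hyponormal operators~\cite{stampfli}. Below, $|\cdot|_2$ is the spectral norm.

\begin{lemma}\label{lem:bounded}
Let $C_j=W_{j+1}^TW_{j+1}-W_jW_j^T$, $c=\sum_{j<L}|C_j(0)|_2$ and $R=s+|\Sigma_{yx}-P(0)|_F$. Then for all $t\ge0$,
\[
U\le\Big(\sqrt{d\,(c+R^{2/L})}+2\triangle\Big)^L .
\]
\end{lemma}

\begin{proof}
The loss does not increase, so $|P|_F\le R$. By (\ref{eq:flow}), $W_{j+1}^T\dot W_{j+1}=\dot W_jW_j^T$. Adding the transpose shows that $C_j$ is constant, which is the conservation law of~\cite{arora} and Theorem~1 of~\cite{basu}.

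Suppose $|W_1|_2^2>c$ at some time. Take a unit vector $z_0$ with $|W_1z_0|=|W_1|_2$, and put $z_j=W_jz_{j-1}$ and $r_j=|z_j|^2/|z_{j-1}|^2$. Since $|z_j|^2=z_{j-1}^TW_j^Tz_j\le|z_{j-1}|\,|W_j^Tz_j|$, we have, as long as $z_j\neq0$,
\[
r_{j+1}=\frac{|W_j^Tz_j|^2+z_j^TC_jz_j}{|z_j|^2}\ge r_j-|C_j|_2 .
\]
By induction every $r_j$ is at least $|W_1|_2^2-c>0$, so $R^2\ge|Pz_0|^2=r_1\cdots r_L\ge(|W_1|_2^2-c)^L$. Hence $|W_1|_2^2\le c+R^{2/L}$ at all times. Finally, $w_l\le w_1+\triangle\le\sqrt d\,|W_1|_2+\triangle$.
\end{proof}

\section{Linearised ReLU Networks}\label{sec:relu}

The proof of theorem~\ref{thm:main} uses very little of the linear structure. To see this, write a ReLU net without biases in the linearised form of~\cite{basu},
\[
\hat y_i=D_{L,i}W_L\cdots D_{1,i}W_1x_i ,\qquad i=1,\dots,m,
\]
where the diagonal masks $D_{j,i}$ have entries in $\{0,1\}$ and depend on the sample and on time. Split this product at layer $j$ as $\hat y_i=A_{j,i}W_jh_{j,i}$. For the squared loss, backpropagation gives
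\begin{equation}\label{eq:relu}
\tau\dot W_j=\frac1m\sum_{i=1}^mA_{j,i}^T(y_i-\hat y_i)h_{j,i}^T .
\end{equation}
Consider any locally absolutely continuous trajectory that satisfies (\ref{eq:relu}) almost everywhere. Taking the inner product with $W_j$ gives
\[
\frac\tau2\frac{d}{dt}w_j^2=\frac1m\sum_{i=1}^m\big(y_i^T\hat y_i-|\hat y_i|^2\big)\le\bar s\,w_1\cdots w_L,
\qquad \bar s=\frac1m\sum_{i=1}^m|x_i|\,|y_i| .
\]
The middle expression does not depend on $j$, which recovers the balance law of~\cite{du}. This fact and the upper bound are all that we used. Theorem~\ref{thm:main} therefore holds for these nets with $\bar s$ in place of $|\Sigma_{yx}|_F$, the differential inequalities being valid almost everywhere. The inputs need not be whitened, and the masks need not be frozen over a time window.

\section{Examples}\label{sec:ex}

We test the bounds on decoupled trajectories of the kind studied in~\cite{saxe}. Let $\Sigma_{yx}=I_n$ and $W_j=a(t)I_n$ for all $j$, with $0<a(0)<1$ and $L\ge3$. We may take $\triangle=0$. Equation (\ref{eq:flow}) becomes $\tau\dot a=a^{L-1}(1-a^L)$, so $a$ increases to $1$.

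For $n=1$ we have $s=1$ and $\tau\dot U=LU^{2(1-1/L)}(1-U)$. Taking $U$ small shows that the constant in (\ref{eq:power}) cannot be lowered. For fixed $V<1$ and $U_0\to0$, we get $t_V\sim\tau U_0^{2/L-1}/(L-2)$, while the bracket in (\ref{eq:time}) is asymptotic to $1/(MU_0)$. At fixed $L$ and $M$, a prefactor of order $U_0^{2/L}$ is therefore necessary.

For $n=4$ we have $s=2$, $|P|_F=2a^L$ and $U=(2a)^L$. The prescription in the proof of~\cite{basu} gives $\kappa_1=1$, $\kappa_2=2^{1-L}$ and $M=6$. Since $U\to2^L>6$, the level $M$ is reached in finite time, yet the right side of (\ref{eq:time-basu}) diverges as $V\uparrow M$. So at no fixed depth $L\ge3$ does (\ref{eq:time-basu}) hold for all levels with those particular constants. This is why corollary~\ref{cor:basu} chooses them differently.

\section{Discussion and Conclusion}\label{sec:concl}

The growth and time bounds of~\cite{basu} both come from the scalar identity (\ref{eq:radial}). Its right side is the same for all layers, which keeps their norms together. It is also at most $s$ times the product of the norms, which limits their growth. This gives the theorem at every depth and for every initialisation.

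The proof also clarifies what the theorem measures. With either choice of constants, the logistic bracket stays at or above $|\Sigma_{yx}|_F$ along the trajectory, so the bound limits how fast a net can leave its plateau and does not describe the later saturation. Saturation is governed by the term $-|P|_F^2$ that we discarded. A sharper account of that phase would have to keep this term and track the alignment between layers.

\end{document}
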